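# Lossless Conditioning with Locally Nearly-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelessoni and Vicig proved that conditioning a Vertical Barrier Model (VBM) by natural extension gives another VBM. We study a stronger form of stability, in which the conditional lower probabilities of events must also determine the whole set of conditional probabilities. We call such conditioning *lossless*. The 2-monotone models satisfying a modularity condition due to Jaffray, here termed Locally Nearly-Linear (LNL), are stable in this sense on any partition, and include all coherent Nearly-Linear models. Our main result is a converse: on a finite partition, every lossless coherent lower probability is LNL. Neither 2-monotonicity nor strict positivity is assumed. The result extends to discrete models on infinite partitions, and may fail without discreteness. We also parametrise all lossless models on a finite partition. Finally, we show that a discrete coherent model with at least four atoms, all of positive lower probability, is a VBM iff conditioning it in two steps always agrees with conditioning it once.

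**Keywords:** Conditioning · Coherent imprecise probabilities · Nearly-Linear models · Credal sets · 2-monotonicity

## 1 Introduction

Neighbourhood models describe a set of probabilities, the *credal set*, by lower and upper bounds on the probabilities of events, computed from a reference probability and a few parameters. When an event $B$ is observed, one would like to replace the model with another of the same kind and go on working with the latter only. This requires that the conditional bounds have the same form as the initial ones. It also requires that these bounds still describe the conditional credal set. The second requirement often fails, and then conditioning twice may give vaguer results than conditioning once on all the evidence [5,6].

Nearly-Linear (NL) models [3] obtain the bounds by an affine transformation with barriers. Pelessoni and Vicig [9, Prop. 5] proved that their main subfamily, the Vertical Barrier Models (VBM), meets the first requirement: it is *stable* under conditioning. They also showed that their formulae for the conditional parameters do not extend to all coherent Horizontal Barrier Models (HBM). Further properties of these models are found in [8,10].

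The closest earlier work on the second requirement is that of Jaffray [6], for belief functions, and of Chateauneuf, Gajdos and Jaffray [2], for 2-monotone lower probabilities on a finite space. There the requirement is related to a modularity condition. In [2] it is used to characterise $(\varepsilon,\delta)$-contaminations, which are VBMs, among the lower probabilities that are both *2-monotone* and *strictly positive*. A related characterisation, in terms of convex generalised neo-additive capacities, is given in [4].

In this paper we determine all coherent lower probabilities on a finite partition that meet the second requirement, without either assumption. Sect. 2 collects the preliminary material. In Sect. 3 we consider the 2-monotone models that satisfy Jaffray's condition, which we call Locally Nearly-Linear (LNL). This family contains all VBMs and all coherent HBMs, and meets both requirements on arbitrary partitions. The main result is in Sect. 4: on a finite partition, and more generally for discrete models, the second requirement *implies* 2-monotonicity, and only LNL models meet it (Theorem 1). Thus on finite partitions the LNL family is the largest one meeting both requirements. For discrete, strictly positive models, it is even enough that two-step and one-step conditioning agree on events. In Sect. 5 we parametrise the LNL models on a finite partition. We then give a condition, much weaker than strict positivity on four or more atoms, under which they reduce to VBMs except on null events (Theorem 2). Examples show the role of these assumptions. Sect. 6 contains our conclusions.

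## 2 Preliminaries

Let $\mathbb P$ be a partition of the sure event $\Omega$, finite or not, and $\mathcal A(\mathbb P)$ its powerset. The elements $\omega$ of $\mathbb P$ are the *atoms*. Events are identified with sets of atoms, and $I_A$ is the indicator of $A$. A *gamble* is a bounded real map on $\mathbb P$, and is *simple* if it takes finitely many values. Probabilities are finitely additive, and $P(X)$ is the expectation of the gamble $X$. Lower and upper probabilities are always conjugate, $\underline P(A)=1-\overline P(A^c)$, so that either of them identifies the *model* $(\underline P,\overline P)$.

**Definition 1.** *The* credal set *of a model on $\mathcal A(\mathbb P)$ is the set $\mathcal M$ of all probabilities $P\le\overline P$. The model is* coherent *iff $\mathcal M\neq\emptyset$ and $\overline P(A)=\max_{P\in\mathcal M}P(A)$, $\forall A\in\mathcal A(\mathbb P)$.*

A coherent $\overline P$ is monotone and subadditive, and satisfies

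$$\underline P(A\vee A')\le\overline P(A)+\underline P(A').\tag{1}$$

An event $N$ is *null* if $\overline P(N)=0$. In that case $\overline P(A\vee N)=\overline P(A)$ for all $A$.

The set $\mathcal M$ is convex, and compact under pointwise convergence. By the separation theorem, a probability $Q$ belongs to a non-empty compact convex set $\mathcal N$ of probabilities iff $Q(X)\le\max_{P\in\mathcal N}P(X)$ for every simple gamble $X$ [15, Sec. 3.6].

When $\underline P(B)>0$, the set $\mathcal M|B=\{P(\cdot|B):P\in\mathcal M\}$ is a compact convex set of probabilities on the subevents of $B$. The *natural extension* of the model to the conditional gamble $X|B$ is [15, Sec. 6.4]

$$\overline E(X|B)=\max\{Q(X):Q\in\mathcal M|B\}.$$

Its restriction to events, $\overline P_B(A)=\overline E(I_A|B)$ for $A\subseteq B$, defines the *conditional model* $(\underline P_B,\overline P_B)$. This is a coherent model on the atoms of $B$, whose credal set we denote by $\mathcal M_B$. Clearly,

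$$\mathcal M|B\subseteq\mathcal M_B.\tag{2}$$

When $B\ne\emptyset$ and $\underline P(B)=0$, the natural extension is vacuous [9, Prop. 3], and there is no conditional information to preserve. We therefore condition only on events of positive lower probability.

A model is *2-monotone* (and $\overline P$ is *2-alternating*) if

$$\overline P(A\vee A')+\overline P(A\wedge A')\le\overline P(A)+\overline P(A'),\quad\forall A,A'\in\mathcal A(\mathbb P).\tag{3}$$

A monotone 2-alternating $\overline P$ with $\overline P(\emptyset)=0$, $\overline P(\Omega)=1$ is coherent. We shall use the following further properties.

**Proposition 1.** ([11,13], [14, Thm. 7.2], [15, Sec. 6.4.6]) *Let $(\underline P,\overline P)$ be coherent and 2-monotone.*

(a) *For any chain of events $A_1\subseteq\dots\subseteq A_m$, some $P\in\mathcal M$ agrees with $\overline P$ on the whole chain.*

(b) *If $\mathbb P$ is finite, every extreme point of $\mathcal M$ agrees with $\overline P$ on a maximal chain of events.*

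(c) *If $\underline P(B)>0$, the conditional model is 2-monotone and, for $A\subseteq B$,*

$$\overline P_B(A)=\frac{\overline P(A)}{k_B(A)},\qquad\underline P_B(B\setminus A)=\frac{\underline P(B\setminus A)}{k_B(A)},\tag{4}$$

*where*

$$k_B(A)=\overline P(A)+\underline P(B\setminus A)=1+\overline P(A)-\overline P(A\vee B^c).\tag{5}$$

Note that $k_B(A)\ge\underline P(B)>0$, by (1).

When $\mathbb P$ has $n$ atoms, we regard both probabilities and gambles as vectors in $\mathbb R^n$, and $\mathcal M$ is a polytope. The next result combines two classical descriptions of generalised permutohedra: as cores of supermodular games (see [12, Lemma 9] with [11]) and by their edge directions (see [7]).

**Proposition 2.** *A coherent model on a finite partition is 2-monotone iff every edge of $\mathcal M$ is parallel to $I_\omega-I_{\omega'}$ for some atoms $\omega\ne\omega'$.*

### 2.1 Nearly-Linear Models

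**Definition 2.** ([3]) *Let $P_0$ be a probability, $b>0$, $a\in\mathbb R$ and $c=1-(a+b)$. The corresponding* NL model *has $\overline P(\emptyset)=0$, $\overline P(\Omega)=1$ and otherwise*

$$\overline P(A)=\max\{\min\{bP_0(A)+c,1\},0\}.\tag{6}$$

*It is a* VBM *if $a\le0$ and $0\le a+b\le1$. It is a* HBM *if $a+b>1$ and $b+2a\le1$.*

**Proposition 3.** ([3], [9, Props. 2 and 5]) *Every VBM is coherent, and every coherent NL model is 2-monotone. If $\underline P(B)>0$ in a VBM, the conditional model is the VBM determined by $P_0(\cdot|B)$ and*

$$a_B=\frac{a}{bP_0(B)+1-b},\qquad b_B=\frac{bP_0(B)}{bP_0(B)+1-b}.\tag{7}$$

## 3 Conditioning Locally Nearly-Linear Models

Proposition 3 concerns conditional events only. To include conditional gambles and repeated conditioning, we use the following notions.

**Definition 3.** *A coherent model is*

- lossless *if $\mathcal M|B=\mathcal M_B$ whenever $\underline P(B)>0$;*
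- path independent *if $(\overline P_B)_{B'}=\overline P_{B'}$ whenever $B'\subseteq B$ and $\underline P(B')>0$.*

*A family of coherent models is* strongly stable *if its members are lossless and all their conditional models belong to the family.*

Losslessness corresponds to the regularity property studied in [2]. We use a different word to avoid confusion with the regular extension.

**Lemma 1.** *A lossless model is path independent. Each of the two properties is inherited by the conditional models.*

*Proof.* Let $\underline P(B)>0$ and $B'\subseteq B$. Since $P(B')\le P(B'|B)\le P(B')/\underline P(B)$ for $P\in\mathcal M$, we have $\underline P_B(B')>0$ iff $\underline P(B')>0$. For such a $B'$, losslessness gives

$$\mathcal M_B|B'=(\mathcal M|B)|B'=\mathcal M|B'=\mathcal M_{B'}.$$

Taking upper envelopes, $(\overline P_B)_{B'}=\overline P_{B'}$. The same equalities show that $\mathcal M_B|B'$ is the credal set of its upper envelope, so $\overline P_B$ is lossless.

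If the model is path independent, $B''\subseteq B'\subseteq B$ and $\underline P(B'')>0$, then both $((\overline P_B)_{B'})_{B''}$ and $(\overline P_B)_{B''}$ equal $\overline P_{B''}$. Hence $\overline P_B$ is path independent. □

**Definition 4.** *A* Locally Nearly-Linear (LNL) model *is a coherent 2-monotone model such that*

$$\begin{gathered}\overline P(A\vee A')+\overline P(A\wedge A')=\overline P(A)+\overline P(A')\\ \text{whenever }\ \overline P(A\wedge A')>0\ \text{ and }\ \overline P(A\vee A')<1.\end{gathered}\tag{8}$$

Every coherent NL model is LNL. In fact, it is 2-monotone by Proposition 3, and the four values in (8) lie in $]0,1[$, where (6) is affine in $P_0$. The name will be explained in Sect. 5.

Condition (8) goes back to Jaffray [6], see also [2]. On finite partitions, the next two propositions are essentially known from those papers. We give proofs that apply to any partition.

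**Proposition 4.** *The family of LNL models is strongly stable.*

*Proof.* Take a LNL model and $B$ with $\underline P(B)>0$. Call $A\subseteq B$ *intermediate* if $0<\overline P_B(A)<1$. By (4), this means that $\overline P(A)>0$ and $\overline P(A\vee B^c)<1$. If $A\subseteq A'$ are both intermediate, (8) applies to the events $A'$ and $A\vee B^c$, and by (5) it gives

$$k_B(A)=k_B(A').\tag{9}$$

(i) *The conditional model is LNL.* It is 2-monotone by Proposition 1 (c). Let $\overline P_B(A\wedge A')>0$ and $\overline P_B(A\vee A')<1$. Then $A$, $A'$, $A\wedge A'$, $A\vee A'$ are intermediate, and $k_B$ takes the same value on all of them by (9). The equality in (8) holds for $\overline P$. Dividing it by this value, we obtain it for $\overline P_B$.

(ii) *$\mathcal M_B\subseteq\mathcal M|B$.* Write a simple gamble on $B$ as $X=x_0+\sum_{i=1}^mx_iI_{A_i}$, with $x_1,\dots,x_m>0$ and $A_1\subset\dots\subset A_m\subseteq B$. Any $Q\in\mathcal M_B$ satisfies $Q(X)\le x_0+\sum_ix_i\overline P_B(A_i)$. By separation, it suffices to find $P\in\mathcal M$ with

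$$P(A_i|B)=\overline P_B(A_i),\quad i=1,\dots,m.\tag{10}$$

The $i$-th equality holds for every $P\in\mathcal M$ when $\overline P_B(A_i)=0$. When $\overline P_B(A_i)=1$, it holds as soon as $P(A_i\vee B^c)=\overline P(A_i\vee B^c)$, the latter value being 1. Hence, if no $A_i$ is intermediate, we apply Proposition 1 (a) to the chain of the events $A_i\vee B^c$.

Otherwise, let $A_r$ be the smallest intermediate $A_i$, so that $\overline P_B(A_i)=0$ for $i<r$. Choose $P\in\mathcal M$ agreeing with $\overline P$ on the chain

$$A_r\subseteq A_r\vee B^c\subseteq A_{r+1}\vee B^c\subseteq\dots\subseteq A_m\vee B^c.$$

Only the intermediate $A_i$ remain to be checked. For them, $P(B\setminus A_i)=\underline P(B\setminus A_i)$, while $P(B)=k_B(A_r)=k_B(A_i)$ by (5) and (9). Thus (10) follows from (4). □

In particular, for a VBM, $\overline E(X|B)$ is the natural extension to $X$ of the VBM with parameters (7), for every gamble $X$. Coherent HBMs are lossless too, and their conditional models are LNL, even though (7) may fail to describe them.

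**Proposition 5.** *A coherent, 2-monotone and path independent model is LNL.*

*Proof.* Let $A,A'$ be as in (8), and put

$$F=A\wedge A',\quad H=(A\vee A')^c,\quad B=A\vee H,\quad B'=F\vee H.$$

Then $\overline P(F)>0$ and $\underline P(B')\ge\underline P(H)>0$. Apply Proposition 1 (c) to both $\overline P$ and $\overline P_B$. The equality $\overline P_{B'}(F)=(\overline P_B)_{B'}(F)$ becomes the first equality in

$$\frac{\overline P(F)}{\underline P(H)}=\frac{\overline P_B(F)}{\underline P_B(H)}=\frac{\overline P(F)}{\underline P(H)}\cdot\frac{k_B(A)}{k_B(F)}.$$

Therefore $k_B(A)=k_B(F)$. Since $A\vee B^c=A\vee A'$ and $F\vee B^c=A'$, this is the equality in (8). □

## 4 Losslessness and 2-Monotonicity

Both proofs above depend on (4), which is not available for a general coherent model. We now prove that, on a finite partition, 2-monotonicity is itself a consequence of losslessness. Two preliminary lemmas deal with credal sets of full and of lower dimension.

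Say that $A$ and $A'$ *cross* if none of $A\wedge A'$, $A\setminus A'$, $A'\setminus A$, $(A\vee A')^c$ is impossible. If they do not cross, then

$$I_AI_{A'}\in\{0,\ I_A,\ I_{A'},\ I_A+I_{A'}-1\}.\tag{11}$$

Two extreme rays of a pointed polyhedral cone are *adjacent* if they generate a two-dimensional face. Besides Farkas' lemma, we use two standard facts on such cones [16]. First, the faces of a full-dimensional pointed cone in $\mathbb R^n$ correspond to those of its dual, the dimensions adding up to $n$. Second, any extreme ray of a pointed cone, together with the rays adjacent to it, has the same linear span as the cone.

**Lemma 2.** *Let a coherent model on $n\ge4$ atoms have $\dim\mathcal M=n-1$. Suppose that $\mathcal M|B=\mathcal M_B$ for each $B=\omega^c$ ($\omega\in\mathbb P$) with $\underline P(B)>0$. Then the model is 2-monotone.*

*Proof.* Consider

$$\mathcal D=\{X\in\mathbb R^n:P(X)\ge0,\ \forall P\in\mathcal M\},$$

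the dual of the cone generated by $\mathcal M$. It is pointed, because $\mathcal M$ spans $\mathbb R^n$. By Farkas' lemma, $\mathcal D$ is generated by the gambles $I_\omega=1-I_{\omega^c}$ and $\overline P(A)-I_A$. The latter are non-negative, hence redundant, when $A=\emptyset$ or $\overline P(A)=1$. Moreover, no atom is null, since $\dim\mathcal M=n-1$. Thus each extreme ray of $\mathcal D$ has a generator

$$\gamma-I_A,\quad\text{where either }0<\gamma=\overline P(A)<1,\text{ or }\gamma=1\text{ and }A^c\text{ is an atom.}\tag{12}$$

(i) *If two generators $X=\gamma-I_A$ and $X'=\gamma'-I_{A'}$ as in (12) are adjacent, then $A$ and $A'$ do not cross.*

Suppose they cross. Then neither event is the complement of an atom, so $\gamma,\gamma'\in\,]0,1[$. Take $\omega\in A\setminus A'$ and $B=\omega^c$. We have $\underline P(B)\ge1-\overline P(A)>0$.

The section $\mathcal D_B=\{Z\in\mathcal D:Z(\omega)=0\}$ may be identified with the cone of the gambles on $B$ whose expectation is non-negative throughout $\mathcal M|B$. Since $\mathcal M|B=\mathcal M_B$, Farkas' lemma shows that $\mathcal D_B$ is generated by gambles taking at most two values on $B$. Hence any gamble on an extreme ray of $\mathcal D_B$ takes at most two values on $B$.

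Now $X(\omega)=\gamma-1<0<\gamma'=X'(\omega)$. The face of $\mathcal D$ generated by $X,X'$ therefore meets $\mathcal D_B$ exactly in the ray generated by

$$Y=\gamma'X+(1-\gamma)X'=\gamma'-\gamma'I_A-(1-\gamma)I_{A'}.$$

The intersection of a face of $\mathcal D$ with $\mathcal D_B$ is a face of $\mathcal D_B$, so this ray is extreme in $\mathcal D_B$. However, $(A\vee A')^c$, $A'\setminus A$ and $A\wedge A'$ are non-impossible subevents of $B$, on which $Y$ takes the three values

$$\gamma'>\gamma'-(1-\gamma)>-(1-\gamma).$$

This contradiction proves (i).

(ii) *Every edge of $\mathcal M$ is parallel to some $I_\omega-I_{\omega'}$.*

Let $P,P'$ be the endpoints of an edge. The corresponding face of $\mathcal D$,

$$\mathcal F=\{X\in\mathcal D:P(X)=P'(X)=0\},$$

has dimension $n-2$, and its span does not contain the constant 1. Hence $\mathcal F$ and 1 span the hyperplane

$$V=\{X\in\mathbb R^n:P(X)=P'(X)\}.$$

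Let $\gamma-I_A$, as in (12), generate an extreme ray of $\mathcal F$. The rays adjacent to it in $\mathcal F$ are adjacent to it in $\mathcal D$ too. By (i) and the second fact recalled above, $V$ is spanned by 1, $I_A$ and some indicators $I_{A'}$ of events that do not cross $A$. It follows from (11) that $I_AV\subseteq V$.

This holds for every extreme ray of $\mathcal F$, and the corresponding indicators $I_A$, with 1, span $V$. Therefore $V$ is closed under pointwise products. A subalgebra of $\mathbb R^n$ containing 1 consists of all the gambles that are constant on the blocks of some partition of the atoms. As $\dim V=n-1$, there is one block $\{\omega,\omega'\}$ and all the others are singletons. So $V=\{X:X(\omega)=X(\omega')\}$, and $P-P'$ is parallel to $I_\omega-I_{\omega'}$.

The conclusion follows from (ii) and Proposition 2. □

**Lemma 3.** *Let a coherent model on $n\ge4$ atoms, none of them null, have $\dim\mathcal M<n-1$. Then $\underline P(\omega^c)>0$ for every atom $\omega$. If moreover $\mathcal M|B=\mathcal M_B$ and $\overline P_B$ is 2-alternating for every $B=\omega^c$, then the model is 2-monotone.*

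*Proof.* Among the vectors of sum 1, $\mathcal M$ is defined by the inequalities $P(\omega)\ge0$ and $P(A)\le\overline P(A)$, $A\ne\emptyset,\Omega$. If each of them were strict somewhere in $\mathcal M$, by averaging they would all be strict at one point, and $\dim\mathcal M$ would be $n-1$. Since no atom is null, there is then an event $S\ne\emptyset,\Omega$ whose probability has a constant value $p$ on $\mathcal M$, and $0<p<1$. It follows that $\overline P(\omega)\le\max\{p,1-p\}<1$ for all $\omega$, which is the first claim.

The cone generated by $\mathcal M$ is orthogonal to $I_S-p$, a vector with no zero entry. Deleting the coordinate $\omega$ is therefore injective on the span of this cone, and maps the cone isomorphically onto the one generated by $\mathcal M|\omega^c$. Consequently, conditioning on $\omega^c$ is injective on $\mathcal M$ and maps each edge of $\mathcal M$ onto an edge of $\mathcal M|\omega^c$.

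Take distinct $P,P'$ in the relative interior of an edge of $\mathcal M$. They are positive on the same set $T$ of atoms. Define $\rho(x)=P'(x)/P(x)$ for $x\in T$, and let $x_-$, $x_+$ minimise and maximise $\rho$, respectively. Then $\rho(x_-)<1<\rho(x_+)$. Put

$$r=\frac{P'(x_-\vee x_+)}{P(x_-\vee x_+)}.$$

We claim that $\rho(y)=r$ for every $y\in T\setminus\{x_-,x_+\}$. As $n\ge4$, there is an atom $\omega\notin\{x_-,x_+,y\}$. Let $B=\omega^c$ and $d=P'(\cdot|B)-P(\cdot|B)$. The vector $d$ is parallel to an edge of $\mathcal M_B$. By Proposition 2, it has exactly two non-zero entries, and they sum to zero.

At $x\in T\wedge B$, the sign of $d(x)$ is that of $\rho(x)-\rho_B$, where $\rho_B=P'(B)/P(B)$. This number is an average of $\rho$ over $T\wedge B$ with positive weights, so $\rho(x_-)<\rho_B<\rho(x_+)$. The non-zero entries of $d$ are thus at $x_-$ and $x_+$. Now $d(x_-)+d(x_+)=0$ gives $\rho_B=r$, and $d(y)=0$ gives $\rho(y)=\rho_B$. This proves the claim.

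Summing over $T$, we get $1=P'(T)=rP(T)=r$. Hence $P$ and $P'$ differ at $x_-$ and $x_+$ only, and Proposition 2 applies. □

Call a coherent model *discrete* if

$$\sup\{\underline P(B):B\text{ is a finite union of atoms}\}=1.$$

Every coherent model on a finite partition is discrete. We can now state the main result.

**Theorem 1.** *A discrete coherent model is lossless iff it is LNL. In particular, on finite partitions the LNL models form the largest strongly stable family of coherent models.*

*Proof.* By Propositions 4 and 5 and Lemma 1, we only have to prove that a discrete lossless model is 2-monotone.

Suppose first that there are $n$ atoms, and use induction on $n$. If $n\le3$, no two events cross, and (3) follows from coherence. Indeed, (3) is trivial for nested events and is subadditivity for disjoint ones. When $A\vee A'=\Omega$, it follows by taking $P\in\mathcal M$ with $P(A\wedge A')=\overline P(A\wedge A')$.

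Let $n\ge4$. By Lemma 1 and the induction hypothesis, $\overline P_B$ is 2-alternating for every $B\ne\Omega$ with $\underline P(B)>0$. Three alternatives may occur.

(a) Some atom $\omega$ is null. With $B=\omega^c$ we have $\underline P(B)=1$ and $\overline P(A)=\overline P_B(A\wedge B)$ for all $A$, so $\overline P$ is 2-alternating.

(b) No atom is null and $\dim\mathcal M=n-1$. Apply Lemma 2.

(c) No atom is null and $\dim\mathcal M<n-1$. Apply Lemma 3.

Now consider any discrete lossless model. For $P\in\mathcal M$ and $\underline P(B)>0$ we have $|P(A|B)-P(A)|\le P(B^c)$, whence

$$|\overline P_B(A\wedge B)-\overline P(A)|\le1-\underline P(B),\quad\forall A\in\mathcal A(\mathbb P).\tag{13}$$

When $B$ is finite, $\overline P_B$ is 2-alternating by Lemma 1 and the finite case. Letting $\underline P(B)$ tend to 1 in (13), we obtain (3) for $\overline P$. □

Discreteness cannot be dropped, even on a countable partition. The next example uses the idea, familiar from non-atomic games [1], that the convex hull of finitely many non-atomic probabilities can be recovered from its envelope.

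*Example 1.* Let $\mathbb P=\{1,2,3,4\}\times\mathbb N$ and $R_i=\{i\}\times\mathbb N$. Take a finitely additive extension of the natural density to all subsets of $\mathbb N$, and let $\lambda_i$ be its copy on $R_i$. Let $\mathcal N$ be the segment joining $\frac12(\lambda_1+\lambda_4)$ and $\frac12(\lambda_2+\lambda_3)$, and $\overline P$ its upper envelope. Then

$$\overline P(R_1)=\overline P(R_1\vee R_2)=\overline P(R_1\vee R_3)=\tfrac12,\qquad\overline P(R_1\vee R_2\vee R_3)=1,$$

so (3) fails. We show that the model is nevertheless lossless.

Let $\underline P(B)>0$, and let $Q$ be a probability on $B$ dominated on events by the upper envelope of $\mathcal N|B$. Take a gamble $X$ on $B$ with values in $\{0,\frac1m,\dots,1\}$, and $\varepsilon>0$. Using residue classes with a large modulus, split each event $B\wedge R_i\wedge(X=\frac jm)$ into $m$ numbered, possibly empty, pieces whose $\lambda_i$-probabilities are as nearly equal as we wish. For $s=1,\dots,m$, form $A_s$ by taking from each such event $j$ cyclically consecutive pieces, starting with the $s$-th.

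Then $X=\frac1m\sum_sI_{A_s}$. Since $P(B)\ge\underline P(B)>0$, the pieces can be chosen so that $|P(A_s|B)-P(X|B)|\le\varepsilon$ for all $s$ and all $P\in\mathcal N$. Therefore

$$Q(X)=\frac1m\sum_{s=1}^mQ(A_s)\le\max_{P\in\mathcal N}P(X|B)+\varepsilon.$$

Let $\varepsilon$ tend to 0. By rescaling and uniform approximation, the resulting inequality holds for all gambles, so $Q\in\mathcal N|B$. The case $B=\Omega$ gives $\mathcal M=\mathcal N$, and the general case then gives $\mathcal M_B=\mathcal M|B$.

For strictly positive models, the hypothesis of losslessness can be weakened to path independence, which involves events only.

**Proposition 6.** *A discrete, coherent and path independent model with $\underline P(\omega)>0$, $\forall\omega\in\mathbb P$, is LNL.*

*Proof.* Let $\mathbb P$ be finite, and use induction on the number of atoms, the case of one atom being trivial. By Theorem 1, it suffices to prove that $\mathcal M_B\subseteq\mathcal M|B$ for each $B\ne\Omega$ with $m\ge2$ atoms. The conditional model on $B$ is strictly positive, and path independent by Lemma 1. Hence it is LNL by the induction hypothesis.

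Let $Q$ be an extreme point of $\mathcal M_B$. By Proposition 1 (b), the atoms of $B$ can be ordered so that $Q$ agrees with $\overline P_B$ on all the events $\omega_1\vee\dots\vee\omega_j$. For $1<j<m$, we may apply (8), for $\overline P_B$, to $\omega_1\vee\dots\vee\omega_{j-1}$ and $\omega_1\vee\omega_j$, because their intersection is $\omega_1$ and their union omits $\omega_m$. We obtain

$$\begin{gathered}Q(\omega_1)=\overline P_B(\omega_1),\qquad Q(\omega_m)=\underline P_B(\omega_m),\\ Q(\omega_1\vee\omega_j)=\overline P_B(\omega_1\vee\omega_j),\quad1<j<m.\end{gathered}\tag{14}$$

Put $B'=\omega_1\vee\omega_m$. By path independence, some $P\in\mathcal M$ satisfies

$$P(\omega_1|B')=\overline P_{B'}(\omega_1)=(\overline P_B)_{B'}(\omega_1)\ge Q(\omega_1|B').$$

Thus $R=P(\cdot|B)\in\mathcal M_B$ has $R(\omega_1)/R(\omega_m)\ge Q(\omega_1)/Q(\omega_m)$. By the first line of (14), $R(\omega_1)\le Q(\omega_1)$ and $R(\omega_m)\ge Q(\omega_m)$. All four numbers are positive, so both inequalities are equalities. The second line of (14) now gives $R(\omega_j)\le Q(\omega_j)$ for the remaining $j$, whence $R=Q$. The convex set $\mathcal M|B$ therefore contains all the extreme points of $\mathcal M_B$, as required.

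For a general discrete model, $\overline P_B$ is 2-alternating for every finite $B\neq\emptyset$, by Lemma 1 and the finite case. Then so is $\overline P$ by (13), and Proposition 5 applies. □

Unlike Theorem 1, Proposition 6 fails without the positivity assumption.

*Example 2.* On four atoms, let $\overline P$ be the upper envelope of all permutations of $(\frac12,\frac16,\frac16,\frac16)$ and $(\frac13,\frac13,\frac13,0)$. It equals $\frac12$, $\frac23$, $1$ on the events with one, two, three atoms, respectively. Since $1+\frac12>\frac23+\frac23$, it is not 2-alternating, hence not lossless by Theorem 1.

All atoms have lower probability 0, so path independence needs checking only when $B$ has three atoms and $B'$ two. The permutations of the second vector show that $\overline P_{B'}$ is vacuous. By (2), $(\overline P_B)_{B'}\ge\overline P_{B'}$ is vacuous too. The model is thus path independent.

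## 5 The Structure of Locally Nearly-Linear Models

We now describe the lossless models on a finite partition explicitly. Null atoms do not affect the values of $\overline P$, so they may be deleted.

Let $\mathbb P=\{\omega_1,\dots,\omega_n\}$, $n\ge2$. Given numbers $p_i$ and $p_{ij}=p_{ji}$ ($i\ne j$), put $c_{ij}=p_i+p_j-p_{ij}$ and, for $\omega_i\in A$,

$$s_i(A)=p_i+\sum_{\omega_j\in A\setminus\omega_i}(p_{ij}-p_i)=\sum_{\omega_j\in A}p_j-\sum_{\omega_j\in A\setminus\omega_i}c_{ij}.\tag{15}$$

**Proposition 7.** *The lossless coherent models on $\mathbb P$ with no null atom are exactly those given by $\overline P(\emptyset)=0$ and*

$$\overline P(A)=\min\{s_i(A),1\},\quad\omega_i\in A,\tag{16}$$

*where, for all distinct indices,*

(a) $0<p_i\le p_{ij}\le\min\{p_i+p_j,1\}$;

(b) $\min\{p_{ij}+p_{ik}-p_i,1\}=\min\{p_{ij}+p_{jk}-p_j,1\}$;

(c) $s_1(\Omega)\ge1$.

*Under these conditions, (16) does not depend on the choice of $\omega_i\in A$, and $p_i=\overline P(\omega_i)$, $p_{ij}=\overline P(\omega_i\vee\omega_j)$.*

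*Proof.* By Theorem 1, we may replace "lossless" by "LNL".

Given a LNL model with no null atom, define $p_i=\overline P(\omega_i)$ and $p_{ij}=\overline P(\omega_i\vee\omega_j)$. If $\omega_i\in C$ and $\omega_j\notin C$, then (3) applied to $C$ and $\omega_i\vee\omega_j$ gives

$$\overline P(C\vee\omega_j)\le\overline P(C)+p_{ij}-p_i.$$

By (8), equality holds if $\overline P(C\vee\omega_j)<1$. Adding the atoms of $A$ to $\omega_i$ one at a time, we get $\overline P(A)\le s_i(A)$, with equality if $\overline P(A)<1$. This is (16). Condition (a) follows from coherence and the absence of null atoms. Conditions (b) and (c) follow from (16) with $A=\omega_i\vee\omega_j\vee\omega_k$ and $A=\Omega$.

Conversely, assume (a), (b), (c). If $s_i(\omega_i\vee\omega_j\vee\omega_k)<1$, then (b) says that $s_i$, $s_j$, $s_k$ agree on this event. By (15),

$$s_i(\omega_i\vee\omega_j\vee\omega_k)<1\quad\text{implies}\quad c_{ij}=c_{ik}=c_{jk}.\tag{17}$$

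Each $s_i$ is monotone by (a). Hence, if $s_i(A)<1$ for some $\omega_i\in A$, (17) shows that $c_{jk}$ is the same for all pairs of atoms of $A$. Then $s_j(A)=s_i(A)$ for all $\omega_j\in A$. Thus (16) is well defined. It is monotone, takes the stated values on atoms and pairs, and gives $\overline P(\Omega)=1$ by (c).

On a finite partition, it is enough to check (3) for $A=C\vee\omega_j$, $A'=C\vee\omega_k$, with distinct $\omega_j,\omega_k\notin C$. For $C=\emptyset$ it follows from (a). Otherwise, compute all four values with the same $\omega_i\in C$. Adding $\omega_j$ or $\omega_k$ increases $s_i$ by a fixed non-negative amount, so (3) follows from the concavity of $t\mapsto\min\{t,1\}$. The model is therefore 2-monotone and coherent. Finally, (8) follows from (16) by choosing $\omega_i\in A\wedge A'$. □

Equation (16) accounts for the name LNL: on the events containing a given atom, $\overline P$ is an affine set function with a barrier at 1. Its coefficients may depend on the atom, as in the next example.

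*Example 3.* Let $n\ge4$, and choose arbitrarily $p_i\in[0.59,0.61]$ and $p_{ij}\in[0.89,0.91]$. Condition (a) holds, and so do (b) and (c), because $p_{ij}+p_{ik}-p_i>1$. We obtain lossless models with $n(n+1)/2$ free parameters, the largest number allowed by Proposition 7, whereas NL models have $n+1$ parameters. If such a model is NL, (6) forces $c_{ij}=c$ for all $i\ne j$. Hence it is not NL unless all the $c_{ij}$ coincide.

This dependence on the atom disappears under the following condition, which makes sense for any $\mathbb P$:

$$\begin{gathered}\text{there is a finite partition }\mathcal H\subset\mathcal A(\mathbb P)\text{ such that}\\ \overline P(H\vee H'\vee H'')<1,\quad\forall H,H',H''\in\mathcal H.\end{gathered}\tag{18}$$

For instance, (18) holds if $\Omega$ splits into finitely many events of upper probability less than $\frac13$. It allows many events to have lower probability 0.

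**Theorem 2.** *Let a coherent model be discrete or 2-monotone, and satisfy (18). It is lossless iff $\overline P$ agrees with the upper probability of some VBM on all non-null events. In particular, if no atom is null, it is lossless iff it is a VBM.*

*Proof.* Suppose that $\overline P$ agrees with a VBM on the non-null events. If $\overline P(A\wedge A')>0$, (3) and (8) are inherited from the VBM. Otherwise, (3) is subadditivity and (8) requires nothing. The model is then LNL, and lossless by Proposition 4.

Conversely, let the model be lossless. It is LNL, by Theorem 1 or by Lemma 1 and Proposition 5. The union of the non-null events of $\mathcal H$ has upper probability 1, so by (18) there are at least four of them. Fix two, $H_1$ and $H_2$, and define

$$c=\overline P(H_1)+\overline P(H_2)-\overline P(H_1\vee H_2),\qquad\mu(A)=\sum_{H\in\mathcal H:\ \overline P(A\wedge H)>0}\bigl(\overline P(A\wedge H)-c\bigr).$$

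Subadditivity and monotonicity give $0\le c\le\overline P(H_1)<1$.

Let $\mathcal G\subset\mathcal A(\mathbb P)$ be a finite partition refining $\mathcal H$. The restriction of the model to $\mathcal A(\mathcal G)$ is LNL, so Proposition 7 applies to it after deleting the null events of $\mathcal G$. Any union of three events of $\mathcal G$ has upper probability less than 1. By (16) and (17), all the $c_{ij}$ have a common value $c_{\mathcal G}$.

Assign the mass $p_i-c_{\mathcal G}=p_{ij}-p_j\ge0$ to the $i$-th non-null event of $\mathcal G$, and mass 0 to the null ones. This defines a measure $\mu_{\mathcal G}$ on $\mathcal A(\mathcal G)$, and (16) reads

$$\overline P(A)=\min\{\mu_{\mathcal G}(A)+c_{\mathcal G},1\}\quad\text{for all non-null }A\in\mathcal A(\mathcal G).\tag{19}$$

Applying (19) to $H_1$, $H_2$ and $H_1\vee H_2$ gives $c_{\mathcal G}=c$. Applying it to the non-null events $A\wedge H$, $H\in\mathcal H$, then gives $\mu_{\mathcal G}=\mu$ on $\mathcal A(\mathcal G)$.

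Any two events belong to $\mathcal A(\mathcal G)$ for a suitable $\mathcal G$. Hence $\mu$ is non-negative and additive on $\mathcal A(\mathbb P)$, and $\overline P(A)=\min\{\mu(A)+c,1\}$ for every non-null $A$. Taking $A=\Omega$, we find $b=\mu(\Omega)\ge1-c>0$. With $P_0=\mu/b$ and $a=1-b-c$, we have $a\le0$ and $0<a+b\le1$, which are the constraints of a VBM. □

By Example 3, unions of three events cannot be replaced by unions of two in (18).

Combining the above results, we obtain a characterisation of the strictly positive VBMs. It strengthens that of $(\varepsilon,\delta)$-contaminations in [2], since 2-monotonicity is not assumed, even in (c).

**Corollary 1.** *Let a discrete coherent model have at least four atoms, all of positive lower probability. The following are equivalent:*

(a) *it is a VBM;*

(b) *it is lossless;*

(c) *it is path independent.*

*Proof.* Statement (a) implies (b) by Proposition 4, and (b) implies (c) by Lemma 1. If (c) holds, the model is lossless by Propositions 6 and 4. Any partition into four non-impossible events satisfies (18), so Theorem 2 gives (a). □

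## 6 Conclusions

The stability of VBMs is a special case of the strong stability of LNL models, which covers conditional gambles and all coherent NL models. On finite partitions this is as far as strong stability can go: a coherent model that loses no information under conditioning must be 2-monotone and, apart from null atoms, is given by (16) in terms of its values on atoms and pairs of atoms. Under condition (18), it is a VBM except on null events.

On infinite partitions, lossless models are LNL provided that they are discrete or 2-monotone. Example 1 shows that other lossless models exist, and we have not classified them. It also remains open to describe the path independent models that are neither 2-monotone nor strictly positive, such as the one in Example 2.
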